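# How much data is necessary to learn a budget-balanced voting mechanism?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neutral affine maximizer (NAM) chooses among $m$ alternatives by weighting the values of $n$ agents, and it balances its budget by giving some agent weight zero. Balcan et al. [2019] showed that $\tilde O(n/\epsilon^2)$ samples suffice to learn a NAM whose expected normalized welfare is within $\epsilon$ of the best NAM's. They also showed that the underlying pseudo-dimension bound is tight up to logarithmic factors. We prove that the sample bound can nevertheless be improved by a factor of $n$, and we give matching lower bounds.

For $n\ge3$, $\epsilon\le c/n$ with $c$ an absolute constant, and a small constant failure probability, the optimal sample size is $\Theta(1/\epsilon^2)$ when $m=2$ and $\Theta(\ln(nm)/\epsilon^2)$ when $m\ge3$. For $\epsilon\ge2/n$ it is zero. Uniform convergence, in contrast, takes $\Theta(n\ln m/\epsilon^2)$ samples for small $\epsilon$. When $m\ge2n$, the lower bound for learning holds even if all agents but one have fixed, known values. When the agents are independent and $n$ is sufficiently large compared with $m\ln m$, only $O(m)$ samples are needed for $\epsilon=c/n$.

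## 1 Introduction

Groups often make joint decisions, such as which public project to build, using side payments that must sum to zero. In general, no such mechanism can both elicit true values and always maximize welfare [Green and Laffont, 1979]. Nath and Sandholm [2019] proved that a deterministic, neutral, incentive-compatible, budget-balanced mechanism must maximize a weighted sum of the agents' values, and must ignore at least one agent, called a *sink*. The designer is left to choose the weights, and it is natural to choose them from data.

Balcan et al. [2019] analyze this task as an application of their general theorem on algorithm configuration. They prove that the pseudo-dimension of NAM welfare is $O(n\ln(nm))$ and at least $(n-1)/2$. This is the example showing that their theorem is tight up to logarithmic factors. Pseudo-dimension, however, controls how hard it is to estimate the welfare of every mechanism, including very bad ones. A designer only needs to find one good mechanism. We therefore ask:

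> *How many samples does the best possible procedure need to find a nearly optimal NAM?*

We know of no earlier lower bound for this problem. Recent tightness results for parameter tuning [Le et al., 2026, Nguyen and Nguyen, 2026] concern the pseudo-dimension of semi-algebraic loss classes. Babaioff et al. [2024] study learning budget-balanced mechanisms in small two-sided markets, where they also find a difference between correlated and independent values.

Part of the improvement comes from combining known tools. Nath and Sandholm [2019] observe that equal weights with one sink lose at most $2/n$ in normalized welfare. Together with the relative-error bounds of Li et al. [2001] and the pseudo-dimension bound above, this gives $O(\epsilon^{-2}\ln n\ln(nm))$ samples at constant confidence. Our main contribution is the lower bound, along with a sharper upper bound that matches it.

### 1.1 The sample complexity of neutral affine maximizers

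As in Balcan et al. [2019], values lie in $(-1/n,1/n)$. Let $N(n,m,\epsilon,\delta)$ be the number of samples needed, for a worst-case distribution, to output an $\epsilon$-optimal NAM with probability $1-\delta$. Define

$$\Lambda=\begin{cases}1&\text{if }m=2,\\ \ln(nm)&\text{if }m\ge3.\end{cases}$$

**Theorem 1.1.** *Let $n\ge3$, $m\ge2$, $\delta\le1/16$, and $c=1/25600$. If $\epsilon\ge2/n$, then $N(n,m,\epsilon,\delta)=0$. If $\epsilon\le c/n$, then*

$$N(n,m,\epsilon,\delta)=\Theta\left(\frac1{\epsilon^2}\left(\Lambda+\frac1n\ln\frac1\delta\right)\right).\tag{1}$$

*The upper bound holds for every $\epsilon$. The lower bound holds even for learners that may output a lottery over NAMs.*

The theorem has three consequences at constant $\delta$.

- **The sample size is bounded independently of the number of agents.** Since only $n<2/\epsilon$ matters, $O(\epsilon^{-2}\ln(m/\epsilon))$ samples suffice for all $n$.
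- **There is a steep threshold.** As $\epsilon$ shrinks from $2/n$ to $c/n$, the sample size rises from zero to order $n^2\Lambda$.
- **Three alternatives are harder than two.** The third alternative costs a factor of $\ln n$, although it changes the pseudo-dimension by only a constant factor.

Since a trivial mechanism never loses more than $2/n$, one might expect all competitive mechanisms to have losses of order $1/n$ on every profile. That would give a further factor of $n$ in savings. Our lower bound rules this out. We construct low-stakes profiles that force every competitive NAM to all but ignore a *third* of the population. Rare, high-stakes profiles then determine which of these NAMs is best.

### 1.2 Applications

The same construction settles the cost of uniform convergence.

**Theorem 1.2.** *For $n\ge3$ and $m\ge2$, the pseudo-dimension of NAM welfare is $\Theta(n\ln m)$. For $\epsilon\le1/768$ and $\delta\le1/16$, uniform convergence requires and is achieved by $\Theta\left((n\ln m+\ln(1/\delta))/\epsilon^2\right)$ samples.*

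So no argument based on uniform convergence over all NAMs can reach the rate (1).

Mechanism design often assumes that agents are independent. Whether this assumption helps depends on how $m$ compares with $n$.

**Theorem 1.3.** *Let $n\ge3$ and $m\ge2$.*

1. *If $m\ge2n$, the lower bound in (1) holds, for the same $\epsilon$ and $\delta$, even when $n-1$ agents have fixed values known to the learner. In particular, it holds for independent agents.*
2. *There is a constant $C$ such that, if the agents are independent, $\eta\in(0,1]$, and $n\ge Cm\ln m/\eta^2$, then $O(m/\eta^2)$ samples suffice to learn an $(\eta/n)$-optimal NAM with probability $15/16$.*

## 2 Notation, problem statement, and tools from learning theory

### 2.1 Notation

A *profile* $v$ gives each agent $i$ a value $v_i(j)\in(-1/n,1/n)$ for each alternative $j\in[m]$. We write $v(j)\in\mathbb R^n$ for the vector of values for $j$, and $W_v(j)=\sum_iv_i(j)$ for its welfare.

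Let $\mathcal P$ be the set of nonzero vectors $\mu\in\mathbb R^n_{\ge0}$ with at least one zero coordinate. The NAM with weights $\mu\in\mathcal P$ selects the alternative $f_\mu(v)$ of largest *score* $\mu\cdot v(j)$. Ties go to the smallest index, although our lower bounds do not depend on this rule. Payments sum to zero, so the NAM's welfare is $u_\mu(v)=W_v(f_\mu(v))$. Its *regret* is $\max_jW_v(j)-u_\mu(v)$.

We write $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. For a set $G$ of agents, $\mathbf 1_G$ is its indicator vector and $\bar\mu_G$ is the average weight in $G$. Asymptotic notation hides only absolute constants.

### 2.2 Problem statement

A possibly randomized learner receives independent profiles from an unknown distribution $\mathcal D$. Its output $\hat\mu\in\mathcal P$ is *$\epsilon$-optimal* if $\mathbb E\,u_{\hat\mu}\ge\sup_\mu\mathbb E\,u_\mu-\epsilon$. A lottery over $\mathcal P$ is judged by its average welfare. We do not restrict running time.

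*Uniform convergence* holds at a given sample size if, for every $\mathcal D$, with probability $1-\delta$ the average of every $u_\mu$ over the sample is within $\epsilon$ of its expectation.

**Lemma 2.1** (Nath and Sandholm [2019]). *The NAM with weights $\mathbf 1-e_s$ has regret less than $2/n$ on every profile.*

*Proof.* It maximizes the total value of the agents other than $s$. The values of agent $s$ for two alternatives differ by less than $2/n$. □

This proves the first statement of Theorem 1.1.

### 2.3 Learning theory tools

**Sample complexity tools.** The pseudo-dimension of $\{u_\mu\}$ is the largest number of profiles $v^t$ for which there are targets $z_t$ such that the signs of $u_\mu(v^t)-z_t$ realize every pattern. If it equals $p$, then $O((p+\ln(1/\delta))/\epsilon^2)$ samples give uniform convergence [Li et al., 2001].

We use Bernstein's inequality in the following form. If $|g|\le1$ and $\mathbb E|g|\le w$, then with probability at least $1-2e^{-x}$, the average of $g$ over $N$ samples differs from its mean by at most

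$$\sqrt{2wx/N}+2x/N.\tag{2}$$

We also use the following facts about distributions $P,Q$ and an event $E$ [Tsybakov, 2009, Chapter 2]: $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$, and

$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2,\qquad P(E^c)+Q(E)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{3}$$

**Geometric tools.** The first lemma is the piecewise structure identified by Balcan et al. [2019].

**Lemma 2.2.** *On any $M\ge n$ profiles, NAMs produce at most $(eMm^2/n)^n$ different vectors of outcomes.*

*Proof.* The outcomes are determined by which of the $M\binom m2$ inequalities $\mu\cdot(v(j')-v(j))>0$, $j<j'$, hold. Homogeneous halfspaces in $\mathbb R^n$ have VC-dimension $n$, so the lemma of Sauer [1972] applies. □

**Lemma 2.3.** *Let $Q,F_1,\dots,F_M\subseteq\mathbb R^n$ be closed convex sets whose intersection has minimum-norm point $\pi$. There is a set of at most $n$ indices, called a basis, such that $\pi$ is the minimum-norm point of the intersection of $Q$ with the corresponding sets $F_t$.*

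*Proof.* The sets $F_t$ and $Q\cap\{\nu:\|\nu\|<\|\pi\|\}$ have empty intersection. By Helly's theorem, so do at most $n+1$ of them. These must include the last set, because every $F_t$ contains $\pi$. □

## 3 Main theorem

### 3.1 The lower bound

The proof has two main steps.

1. We show that a NAM can be forced to act like $d=\lfloor n/3\rfloor$ separate dials, each with $R$ positions, while individual profiles penalize chosen sets of positions (Lemma 3.1).
2. We hide the best setting of the dials in the frequencies of these profiles, and bound the data needed to find it (Lemmas 3.2 and 3.3).

In this section the *cost* of an alternative, or of a NAM, on a profile is the negative of its welfare.

**Definition 3.1** (Embedding). Let $R\ge2$, let $\mathcal I$ be a family of subsets of $[R]$, and let $\zeta\in(0,1]$. A *$\zeta$-embedding* of $\mathcal I$ consists of a *test distribution* $\mathcal T$ over profiles and a profile $v^{i,I}$ for each $i\in[d]$ and $I\in\mathcal I$. All costs on these profiles must be nonnegative, and the following must hold.

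- **(E1)** For every $p\in[R]^d$, some $\mu^p\in\mathcal P$ has cost zero on $\mathcal T$, and has cost between $\frac14\mathbb I_{\{p_i\in I\}}$ and $\frac14\mathbb I_{\{p_i\in I\}}+\zeta$ on each $v^{i,I}$.
- **(E2)** For every $\mu\in\mathcal P$, either $\mu$ has expected cost at least $1/(96n)$ on $\mathcal T$, or there is a $p\in[R]^d$ such that $\mu$ has cost at least $\frac14\mathbb I_{\{p_i\in I\}}$ on each $v^{i,I}$.

The *runs* of $I\subseteq[R]$ are the maximal intervals of $[R]$ that lie entirely inside or entirely outside $I$. We number them consecutively from left to right, starting at $0$ if $1\notin I$ and at $1$ otherwise. A run thus lies in $I$ exactly when its number is odd. Let $J(I)\subseteq\{0,\dots,R\}$ be the set of run numbers.

**Lemma 3.1.** *If every $I\in\mathcal I$ has at most $m$ runs, then $\mathcal I$ has a $\zeta$-embedding for every $\zeta\in(0,1]$.*

*Proof.* Label the agents $0,\dots,n-1$. Let $A=\{0,\dots,d\}$, and let $B$ contain the remaining agents, so that $|B|\ge n/3$. Set

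$$H=4nR,\qquad\kappa=\frac{\zeta}{100n^3R^2}.$$

Call $\mu$ *admissible* if $\mu_0>0$ and $\bar\mu_B\le\kappa\mu_0/2$. For admissible $\mu$, dial $i\in[d]$ reads $\theta_i=H(\mu_i/\mu_0-1)$. Let $p_i(\mu)$ be an element of $[R]$ nearest to $\theta_i$.

Define $\mu^p$ by $\mu^p_0=1$, by $\mu^p_i=1+p_i/H$ for $i\in[d]$, and by weight zero on $B$. It is admissible, and its dials read $p$.

**The profiles $v^{i,I}$.** Suppose run $j$ is not the last run, and ends at position $x$. Put $c_j=x+\frac34$ if $j$ is odd, and $c_j=x+\frac14$ if $j$ is even. For $j\in J(I)$, let $\Gamma_j=\sum_{t\in J(I),\,t<j}c_t\in[0,R^2]$ and

$$s_j(\theta)=j\theta-\Gamma_j.$$

Then $s_{j+1}(\theta)-s_j(\theta)=\theta-c_j$. Consequently $s_j(\theta)$ exceeds every other $s_{j'}(\theta)$ by at least $1/4$ in each of two cases:

- $\theta$ is an integer in run $j$;
- $j$ is odd, and run $j$ contains an element of $[R]$ nearest to $\theta$.

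In both cases, $\theta\ge c_t+\frac14$ for all $t<j$ and $\theta\le c_t-\frac14$ for all $t\ge j$.

The profile $v^{i,I}$ has one alternative for each $j\in J(I)$, with value vector

$$w^{i,j}-\kappa\Gamma_je_0,\qquad\text{where}\qquad w^{i,j}=\kappa Hj\,(e_i-e_0)-\frac{j\bmod2}{4|B|}\mathbf 1_B.\tag{4}$$

Any remaining alternatives are copies of one of these. All entries lie in $(-1/n,1/n)$. Alternative $j$ has cost $\frac14(j\bmod2)+\kappa\Gamma_j$, where $\kappa\Gamma_j\le\zeta$. Under an admissible $\mu$, its score is

$$\kappa\mu_0s_j(\theta_i)-\tfrac14(j\bmod2)\bar\mu_B.$$

The second term has magnitude at most $\kappa\mu_0/8$, so it cannot overturn a lead of $1/4$ in $s_j$. Hence $\mu^p$ selects the run containing $p_i$. Likewise, every admissible $\mu$ with $p_i(\mu)\in I$ selects an odd run.

It remains to build a test that costs nothing for each $\mu^p$ and at least $1/(96n)$ for each inadmissible $\mu$.

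**The test distribution.** Draw independent uniform signs $\omega_i$. For $G\in\{A,B\}$, let

$$z^G=\sum_{i\in G}\omega_i\left(e_i-\frac{\mathbf 1_G}{|G|}\right).$$

The entries of $z^G$ sum to zero, and $\mu\cdot z^G=\sum_{i\in G}\omega_i(\mu_i-\bar\mu_G)$. If $G$ contains a sink, then

$$\Pr\left[\mu\cdot z^G\ge\bar\mu_G\right]\ge\tfrac14.\tag{5}$$

Indeed, the sink's term equals $\bar\mu_G$ with probability at least $1/2$, and the sum of the other terms is symmetric and independent of it.

Let $y$ be one of the following two vectors, each with probability $1/2$:

$$y^A=z^A-\frac{\mathbf 1_A}{2|A|}+\frac{\mathbf 1_B}{4|B|},\qquad y^B=z^B-\frac{\mathbf 1_B}{2|B|}-\frac\kappa4e_0.$$

The test profile has $v(1)=0$ and $v(j)=y/(3n)$ for all $j\ge2$. This is a valid profile because $\|y\|_\infty<3$. Alternative $1$ has cost zero, and every other alternative has cost at least $1/(12n)$.

Under $\mu^p$, the weights in $A$ lie in $[1,1+1/(4n)]$, so $|\mu^p\cdot z^A|\le1/4$ and $\mu^p\cdot y^A<0$. Also $\mu^p\cdot y^B=-\kappa/4<0$. Thus $\mu^p$ always selects alternative $1$.

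Now let $\mu\in\mathcal P$ be inadmissible.

- If $A$ contains a sink, then by (5), with probability at least $1/4$ we have $\mu\cdot y^A\ge\bar\mu_A/2+\bar\mu_B/4>0$.
- Otherwise $\mu_0>0$, the group $B$ contains a sink, and $\bar\mu_B>\kappa\mu_0/2$. By (5), with probability at least $1/4$ we have $\mu\cdot y^B\ge\bar\mu_B/2-\kappa\mu_0/4>0$.

In either case $\mu$ rejects alternative $1$ with probability at least $1/8$. Its expected cost is therefore at least $1/(96n)$. □

The next lemma concerns finding the rarest of $K$ options in each of $D$ groups. It is a product form of the problem that Hanneke et al. [2024] use against proper learners.

Fix $D\ge1$, $K\ge2$, $0<q\le1/(2K)$, and $0<\gamma\le1/2$. For $z\in[K]^D$, let $P_z$ give each pair $(t,k)\in[D]\times[K]$ probability

$$\frac qD\left(1-\gamma\,\mathbb I_{\{k=z_t\}}\right),$$

and give the remaining probability, which is at least $1/2$, to a symbol $\bot$. Write $\mathrm{Ham}$ for Hamming distance.

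**Lemma 3.2.** *Let $\delta\le1/16$. Suppose that for every $z$, an estimator given $N$ draws from $P_z$ outputs $\hat z$ with $\mathrm{Ham}(\hat z,z)\le D/8$ with probability at least $1-\delta$. Then*

$$N\ge\frac{D\ln K+\ln(1/\delta)}{30q\gamma^2}.$$

*Proof.* Let $E_z$ be the event $\mathrm{Ham}(\hat z,z)\le D/8$, and let $Q$ be the distribution obtained by setting $\gamma=0$.

A uniformly random $z$ agrees with a fixed string in $X$ places, where $\mathbb E K^X=(2-1/K)^D\le K^{2D/3}$. By Markov's inequality, $\Pr[X\ge7D/8]\le K^{-D/5}$. Hence some $z$ has $Q^N(E_z)\le K^{-D/5}$. Since $\chi^2(P_z\|Q)\le q\gamma^2+2q^2\gamma^2\le2q\gamma^2$, the first inequality in (3) gives

$$2Nq\gamma^2\ge\tfrac3{16}D\ln K-\ln2.$$

Next, let $z'$ differ from $z$ in every coordinate. Then $E_z$ and $E_{z'}$ are disjoint, and $\chi^2(P_z\|P_{z'})\le3q\gamma^2$. The second inequality in (3) gives $3Nq\gamma^2\ge\ln(1/(4\delta))$.

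Add the two bounds, and use $\ln(1/(8\delta))\ge\frac14\ln(1/\delta)$. □

We use two families $\mathcal I$. The second is a binary encoding of the kind used by Daniely and Shalev-Shwartz [2014] for multiclass linear predictors.

- **Singletons.** Here $R=n$, and $\mathcal I$ consists of the singletons. Put $D=d$ and $K=n$.
- **Bits.** Here $R=2^b$, and $\mathcal I$ consists of the $2b$ sets of positions $x$ obtained by fixing one binary digit of $x-1$. Put $D=db$ and $K=2$.

In each case, there is a bijection $a:[R]^d\to[K]^D$, and an indexing of the pairs $(i,I)$ by $(t,k)\in[D]\times[K]$, such that $p_i\in I$ if and only if $a_t(p)=k$.

Given an embedding, define $\mathcal D_z$ by drawing from $P_z$, replacing $(t,k)$ with the corresponding profile $v^{i,I}$, and replacing $\bot$ with a draw from $\mathcal T$. Draws from $\mathcal D_z$ can be simulated from draws from $P_z$ without knowing $z$. Define

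$$\Psi_z(a)=\frac14\sum_tP_z(t,a_t)=\frac q4\left(1-\gamma+\gamma\frac{\mathrm{Ham}(a,z)}D\right).\tag{6}$$

By (E1), the expected cost of $\mu^p$ under $\mathcal D_z$ lies between $\Psi_z(a(p))$ and $\Psi_z(a(p))+\zeta$.

**Lemma 3.3.** *Let $\epsilon\le c/n$ and $\delta\le1/16$, and fix an $\epsilon$-embedding of either family. A learner that outputs an $\epsilon$-optimal lottery with probability $1-\delta$, for every mixture of $\mathcal T$ and the profiles $v^{i,I}$, needs*

$$\Omega\left(\frac{D\ln K+\ln(1/\delta)}{n\epsilon^2}\right)$$

*samples.*

*Proof.* Take $q=1/(100n)$ and $\gamma=128\epsilon/q\le1/2$.

If $\mu$ satisfies the second alternative of (E2) with the vector $p$, set $a(\mu)=a(p)$. Otherwise choose $a(\mu)$ arbitrarily. In both cases, the expected cost of $\mu$ under $\mathcal D_z$ is at least $\Psi_z(a(\mu))$. In the latter case, this is because the tests alone contribute at least $1/(192n)\ge q/4$.

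Some NAM has expected cost at most $\Psi_z(z)+\epsilon$. By (6), an $\epsilon$-optimal lottery therefore satisfies

$$\mathbb E_\mu\,\mathrm{Ham}(a(\mu),z)\le\frac{8\epsilon D}{q\gamma}=\frac D{16}.$$

Let $\hat z_t$ be a most likely value of $a_t(\mu)$ under the lottery. If $\hat z_t\ne z_t$, then $a_t(\mu)\ne z_t$ with probability at least $1/2$. Thus $\mathrm{Ham}(\hat z,z)\le D/8$, and Lemma 3.2 applies. □

*Proof of the lower bound in Theorem 1.1.* Note that $d\ge n/5$. The bit family with $b=\lfloor\log_2m\rfloor$ has at most $m$ runs per set. Lemmas 3.1 and 3.3 give the bound $\Omega(\epsilon^{-2}(\ln m+n^{-1}\ln(1/\delta)))$. A singleton has at most three runs, so for $m\ge3$ the same lemmas also give $\Omega(\epsilon^{-2}\ln n)$. Take the larger bound. □

### 3.2 The upper bound

Let $\tau=1/n$, and assume $\epsilon<2\tau$. Let $\ell_\mu(v)\in[0,1]$ be half the regret of $\mu$ on $v$. Define

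$$L(\mu)=\mathbb E\,\ell_\mu,\qquad\Delta(\mu)=L(\mu)-\inf_\nu L(\nu),\qquad\rho(\mu,\nu)=\mathbb E|\ell_\mu-\ell_\nu|.$$

Lemma 2.1 gives $\inf L\le\tau$. We must find $\hat\mu$ with $\Delta(\hat\mu)\le\epsilon/2$.

The learner builds a finite list from one sample, and selects the best member on a second sample, as in Hopkins et al. [2022]. The analysis has three steps.

1. Claim 3.4 constructs a short list that is likely to contain a substitute for any fixed good NAM.
2. Claim 3.5 deduces that the nearly optimal NAMs have small covers.
3. Chaining over these covers controls the second sample.

The first step uses the block argument of Bousquet et al. [2020] and the counting technique of Clarkson and Shor [1989].

**Claim 3.4.** *Let $\sigma\in(0,\tau]$ and $\beta\in(0,1/2]$. From $O((n+\ln(1/\beta))/\sigma)$ samples, one can construct a list $\mathcal L\subseteq\mathcal P$ with*

$$\ln|\mathcal L|\le O(n\Lambda)+n\ln(\tau/\sigma)+\ln(1/\beta).$$

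*For each fixed $\mu$ with $L(\mu)\le2\tau$, with probability at least $1-\beta$ the list contains some $\nu$ with $\mathbb E(\ell_\nu-\ell_\mu)_+\le\sigma$.*

*Proof of Claim 3.4.* Let $Q_s=\{\nu\ge0:\nu_s=0,\ \sum_i\nu_i\ge1\}\subseteq\mathcal P$. For a profile $v$ and an alternative $j$, let $C(v,j)$ be the closed convex set of all $\nu\in\mathbb R^n$ such that

$$\nu\cdot(v(j)-v(j'))\ge1\ \text{ for }j'<j,\qquad\nu\cdot(v(j)-v(j'))\ge0\ \text{ for }j'>j.$$

Every point of $C(v,j)$ selects $j$. Conversely, if $f_\mu(v)=j$, then all large multiples of $\mu$ lie in $C(v,j)$.

Attach to each profile an independent uniform number $y\in[0,1]$, and write $x=(v,y)$. We define a constraint set $F_\mu(x)$ in two cases.

- If $m\ge3$, let $F_\mu(x)=C(v,f_\mu(v))$.
- If $m=2$, let $j^*(v)$ be a welfare-maximizing alternative, and call $x$ *active* if $y<|W_v(1)-W_v(2)|/2$. Let $F(x)=C(v,j^*(v))$ if $x$ is active, and $F(x)=\mathbb R^n$ otherwise. Let $F_\mu(x)=F(x)$ if $f_\mu(v)=j^*(v)$, and $F_\mu(x)=\mathbb R^n$ otherwise.

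In both cases, every $\nu\in\mathcal P$ satisfies

$$\mathbb E(\ell_\nu-\ell_\mu)_+\le\Pr_x[\nu\notin F_\mu(x)].\tag{7}$$

For $m\ge3$, this holds because points of $F_\mu(x)$ select the same outcome as $\mu$. For $m=2$, the loss of $\nu$ exceeds that of $\mu$ only when $\mu$ selects $j^*$ and $\nu$ does not. The excess then equals the probability over $y$ that $x$ is active.

Let $h=2+\ln(1/\beta)/n$. Draw $M=2n\lceil h/\sigma\rceil\le4nh/\sigma$ samples $x_t$, and split them into $2n$ equal blocks. Let $s$ be the first sink of $\mu$, and let $\pi(\mu)$ be the minimum-norm point of $Q_s\cap\bigcap_tF_\mu(x_t)$. This set is nonempty because it contains all large multiples of $\mu$.

By Lemma 2.3, $\pi(\mu)$ equals the minimum-norm point computed from some $n$ of the blocks, and it satisfies the constraints in the other blocks. For each fixed choice of $n$ blocks, that point is independent of the other $M/2$ samples. A union bound shows that the right side of (7) exceeds $\sigma$ at $\nu=\pi(\mu)$ with probability at most

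$$\binom{2n}n(1-\sigma)^{M/2}\le4^ne^{-nh}\le\beta/2.$$

It remains to find a short list that is likely to contain $\pi(\mu)$.

*The case $m\ge3$.* Take $\mathcal L=\{\pi(\mu):\mu\in\mathcal P\}$. The point $\pi(\mu)$ depends only on $s$ and on the outcomes of $\mu$ on the sample. By Lemma 2.2,

$$|\mathcal L|\le n\left(4enm^2\cdot h\tau/\sigma\right)^n.$$

*The case $m=2$.* Let $V=12\tau M$. Let $\mathcal L$ contain the minimum-norm point of every nonempty set $Q_s\cap\bigcap_{t\in S}F(x_t)$ in which $S\subseteq[M]$ omits at most $V$ indices.

The number of active samples on which $\mu$ fails to select $j^*$ is binomial, with mean $L(\mu)M\le V/6$. By the Chernoff bound, it exceeds $V$ with probability at most $2^{-V}\le\beta/2$. Otherwise, omitting those samples shows that $\pi(\mu)\in\mathcal L$.

To count the list, fix $s$. Each listed point $\pi$ has a basis of at most $n$ indices and violates at most $V$ of the constraints $F(x_t)$. Form a random subset of $[M]$ by including each index independently with probability $r=n/(n+V)$. With probability at least $r^n(1-r)^V\ge(r/e)^n$, this subset contains the basis of $\pi$ and none of the violated constraints. In that event, $\pi$ is the minimum-norm point for the random subset. These events are disjoint for distinct points $\pi$, so

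$$|\mathcal L|\le n(e/r)^n\le n\left(49e\cdot h\tau/\sigma\right)^n.$$

In both cases, the stated size bound follows from $n\ln h\le n+\ln(1/\beta)$. □

**Claim 3.5.** *For $\sigma\in(0,\tau]$, the set $\mathcal H_\sigma=\{\mu:\Delta(\mu)\le\sigma\}$ has a subset $\mathcal N_\sigma$ such that every point of $\mathcal H_\sigma$ is within $\rho$-distance $6\sigma$ of $\mathcal N_\sigma$, and*

$$\ln|\mathcal N_\sigma|\le O(n\Lambda)+n\ln(\tau/\sigma).$$

*Proof of Claim 3.5.* If $\mu\in\mathcal H_\sigma$ and $\mathbb E(\ell_\nu-\ell_\mu)_+\le\sigma$, then

$$\rho(\mu,\nu)=2\,\mathbb E(\ell_\nu-\ell_\mu)_++L(\mu)-L(\nu)\le3\sigma.$$

Take any finite subset of $\mathcal H_\sigma$ with pairwise distances greater than $6\sigma$. By Claim 3.4 with $\beta=1/2$, some realization of the list comes within $3\sigma$ of at least half of its points. Each list member is that close to at most one of them. The subset therefore has at most twice the maximum size of the list. Let $\mathcal N_\sigma$ be a maximal such subset. □

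*Proof of the upper bound in Theorem 1.1.* Let $\sigma_t=2^{-t}\tau$, and let $T$ be the least integer with $\sigma_T\le\epsilon/4$. Put $\Phi=n\Lambda+\ln(1/\delta)$.

Apply Claim 3.4 with $\sigma=\sigma_T/2$ and $\beta=\delta/2$, to a fixed $\mu$ with $\Delta(\mu)\le\sigma_T/2$. This uses $O(\Phi/\epsilon)$ samples. With probability at least $1-\delta/2$, the list contains some $\nu^\circ$ with $\Delta(\nu^\circ)\le\sigma_T$. Condition on such a list.

Draw $N=\lceil C\tau\Phi/\sigma_T^2\rceil$ fresh samples, for a large constant $C$. Output the member $\hat\mu$ of the list with the smallest average loss $\hat L$. Since $\epsilon<2\tau$, the two samples have total size $O(\tau\Phi/\epsilon^2)$, which is the bound in (1).

Write $\Delta'(\mu)=\max\{\Delta(\mu),\sigma_T\}$. We will show that with probability at least $1-\delta/2$,

$$|\hat L(\mu)-L(\mu)|\le\Delta'(\mu)/4\qquad\text{for all }\mu\in\mathcal L.\tag{8}$$

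Given (8), comparing $\hat\mu$ with $\nu^\circ$ yields $\Delta(\hat\mu)\le\frac54\sigma_T+\frac14\Delta'(\hat\mu)$. Hence $\Delta(\hat\mu)\le\frac53\sigma_T\le\epsilon/2$, as required.

To prove (8), first suppose $\Delta'(\mu)\le\tau$. Let $t\le T$ be the largest index with $\sigma_t\ge\Delta'(\mu)$, so that $\sigma_t\le2\Delta'(\mu)$. For each $k\le t$, choose $\mu^{(k)}\in\mathcal N_{\sigma_k}$ within distance $6\sigma_k$ of $\mu$, and write

$$\ell_\mu=\ell_{\mu^{(0)}}+\sum_{k=1}^t\left(\ell_{\mu^{(k)}}-\ell_{\mu^{(k-1)}}\right)+\left(\ell_\mu-\ell_{\mu^{(t)}}\right).$$

The term of level $k\ge0$ has expected absolute value at most $18\sigma_k$. By Claim 3.5, it ranges over $\exp(O(\Phi(k+1)))$ functions. The final term has expected absolute value at most $12\Delta'(\mu)$. If instead $\Delta'(\mu)>\tau$, treat $\ell_\mu$ itself as the final term; its mean is at most $2\Delta'(\mu)$. There are at most $|\mathcal L|\le\exp(O(\Phi(T+1)))$ final terms.

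Apply (2) with $x=C_0\Phi(k+1)$ at level $k$, and with $x=C_0\Phi(T+1)$ for the final terms. For a large absolute constant $C_0$, the failure probabilities sum to at most $\delta/2$. We have

$$\frac\Phi N\le\frac{\sigma_T^2}{C\tau}=\frac{2^{-T}\sigma_T}C.$$

So the level-$k$ terms deviate from their means by $O\big(\sigma_T\sqrt{(k+1)2^{-k}/C}\big)$, and these bounds sum to $O(\sigma_T/\sqrt C)$. The final term deviates by $O(\Delta'(\mu)/\sqrt C)$, because $(T+1)2^{-T}\le1$. Choosing $C$ large proves (8). □

## 4 Applications

### 4.1 Pseudo-dimension and uniform convergence

*Proof of Theorem 1.2.* If $M\ge n$ profiles are shattered, Lemma 2.2 gives $2^M\le(eMm^2/n)^n$. Hence $M=O(n\ln m)$, and the upper bound on uniform convergence follows.

For the lower bounds, embed the bit family with $b=\lfloor\log_2m\rfloor$, so that $D=db=\Omega(n\ln m)$. With $\zeta=1/16$, property (E1) shows that the $D$ profiles indexed by $(t,1)$ are shattered, with all targets equal to $-1/8$.

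Now take $\zeta=\epsilon$, $q=1/4$, and $\gamma=384\epsilon\le1/2$. Suppose uniform convergence holds with $N$ samples from $\mathcal D_z$. Choose $p$ so that $\mu^p$ has the smallest average cost on the sample. With probability $1-\delta$, its expected cost is within $2\epsilon$ of that of every $\mu^{p'}$. By (6),

$$\frac{q\gamma}4\cdot\frac{\mathrm{Ham}(a(p),z)}D\le3\epsilon,$$

so $\mathrm{Ham}(a(p),z)\le D/8$. Lemma 3.2 gives $N=\Omega((D+\ln(1/\delta))/\epsilon^2)$. □

### 4.2 Independent agents

#### 4.2.1 Many alternatives

With enough alternatives, all of the profiles in an embedding can be laid side by side. One agent's values then determine which of them is in play.

**Lemma 4.1.** *Let $r\le R$. Suppose that $J(I)\subseteq\{0,\dots,r\}$ for all $I\in\mathcal I$, and that $m\ge n+d(r+1)$. Then for every $\zeta\in(0,1]$, the family $\mathcal I$ has a $\zeta$-embedding whose profiles differ only in the values of agent $0$.*

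*Proof.* Keep the notation from the proof of Lemma 3.1, and let $\bar\mu$ be the average of all weights. Assign *base vectors* to the alternatives as follows.

- For $i\in[d]$ and $0\le j\le r$, alternative $(i,j)$ has the vector $w^{i,j}$ from (4).
- For each agent $g\in A$, an *alarm* alternative has the vector $\frac1{3n}\left(\frac1{2n}\mathbf 1-e_g\right)$.
- For each agent $g\in B$, an alarm alternative has the vector $\frac1{3n}\left(\frac1{2|B|}\mathbf 1_B-e_g-\frac\kappa4e_0\right)$.
- Any remaining alternatives have the zero vector.

To *veto* an alternative, agent $0$ lowers her value for it by $1/(2n)$. The distribution $\mathcal T$ is a single profile, in which she vetoes everything except $(1,0)$ and the alarms. In $v^{i,I}$, she lowers her value for $(i,j)$ by $\kappa\Gamma_j$ for each $j\in J(I)$, and vetoes everything else. All values lie in $(-1/n,1/n)$, and all costs are nonnegative.

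On the test profile, $(1,0)$ has score zero and cost zero. Every other alternative costs at least $1/(6n)$. So if some alarm has a positive base score under $\mu$, the first alternative of (E2) holds.

Suppose that no alarm has a positive base score. The alarms for $A$ give $\mu_g\ge\bar\mu/2>0$ for all $g\in A$. Hence there is a sink in $B$, and its alarm gives $\bar\mu_B\le\kappa\mu_0/2$. Thus $\mu$ is admissible. Moreover, every weight is at most $n\bar\mu\le2n\mu_0$.

It follows that, apart from any veto, the score of each alternative $(i,j)$ has magnitude at most

$$\left(2n\kappa HR+\kappa/8+\kappa R^2\right)\mu_0\le\frac{\mu_0}{10n}.$$

Every vetoed alternative therefore scores at most $-2\mu_0/(5n)$, and is never selected. On $v^{i,I}$, the unvetoed alternatives are exactly those in (4). The analysis of Lemma 3.1 now gives the second alternative of (E2).

Finally, every alarm has a strictly negative base score under $\mu^p$. So $\mu^p$ selects $(1,0)$ on the test profile, and selects the run containing $p_i$ on $v^{i,I}$. This proves (E1). □

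*Proof of Theorem 1.3, part 1.* For singletons we may take $r=2$, and $n+3d\le2n\le m$. Lemmas 4.1 and 3.3 give the bound $\Omega(\epsilon^{-2}(\ln n+n^{-1}\ln(1/\delta)))$.

For bits, let $r=R=2^b$ be the largest power of two with $d(R+1)\le m-n$. Since $(m-n)/d\ge\max\{3,3m/(2n)\}$, we have $R\ge\max\{2,m/(2n)\}$. The same lemmas give $\Omega(b/\epsilon^2)$.

The result follows because $\ln(nm)\le b+3\ln n$. □

#### 4.2.2 Many agents

When agents greatly outnumber alternatives, small adjustments to the other agents' weights can stand in for the sink's mean values.

**Lemma 4.2.** *Suppose the agents are independent and $n\ge4m$. Given $N$ samples, a randomized learner can output a NAM whose regret, in expectation over the sample, the learner's randomness, and a fresh profile, is*

$$O\left(\frac1n\left(\sqrt{\frac{m\ln m}n}+\sqrt{\frac mN}\right)\right).$$

*Proof.* Multiply all values by $n$. Let $Y$ be the $m\times n$ matrix of mean values, let $\hat Y$ be its empirical estimate, and put $Z=\hat Y-Y$.

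Let $\Pi$ be the orthogonal projection onto the row space of $\hat Y$. Its trace is at most $m$, so $S=\{s:\Pi_{ss}\le2m/n\}$ has at least $n/2$ elements. The learner chooses $s\in S$ uniformly at random and outputs $\mu=\mathbf 1-y$, where

$$y=\frac{e_s-\Pi e_s}{1-\Pi_{ss}}=e_s-\lambda.$$

Here $\hat Yy=0$ and $\lambda_s=0$, and

$$\|\lambda\|_2^2=\frac{\Pi_{ss}}{1-\Pi_{ss}}\le\frac{4m}n\le1.$$

Thus $\mu\in\mathcal P$, with sink $s$.

On a fresh profile, let $\psi_i\in\mathbb R^m$ be agent $i$'s values minus their mean. The vector of scores equals the vector of welfares plus $Zy-\psi_s+\sum_i\lambda_i\psi_i$. Let $j^*$ maximize welfare, and let $j$ be the NAM's choice. Since $j$ scores at least as high as $j^*$, the regret is at most

$$2\|Zy\|_\infty+2\Big\|\sum_i\lambda_i\psi_i\Big\|_\infty+\psi_s(j^*)-\psi_s(j).\tag{9}$$

We use two standard facts about a centered subgaussian variable $X$ with variance proxy $w$ [Wainwright, 2019, Chapter 2]. First, $\mathbb E e^{X^2/(4w)}\le\sqrt2$. Second, the largest magnitude among $m$ such variables has mean at most $\sqrt{2w\ln(2m)}$. By Hoeffding's lemma, the entries of $\psi_i$ have proxy $1$, and those of $Z$ have proxy $1/N$.

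Condition on the sample. The last term of (9) has mean zero, because $j$ is independent of $\psi_s$. By independence across agents, the second term has mean $O(\sqrt{m\ln m/n})$. Averaged over $s$, the third term has mean at most

$$\frac1{|S|}\,\mathbb E\Big\|\sum_{s\in S}\psi_s\Big\|_\infty=O\left(\sqrt{\frac{\ln m}n}\right).$$

For the first term, let $Z_k$ denote row $k$ of $Z$. Then

$$\|Zy\|_\infty\le\|Ze_s\|_\infty+2\sqrt{m/n}\,\max_k\|Z_k\|_2.$$

Since $|S|\ge n/2$, we have $\mathbb E\|Ze_s\|_\infty\le\frac2n\sum_i\mathbb E\|Ze_i\|_\infty=O(\sqrt{\ln m/N})$. The entries of each row are independent, so $\mathbb E\exp(N\|Z_k\|_2^2/4)\le2^{n/2}$. Jensen's inequality then gives

$$\mathbb E\max_k\|Z_k\|_2^2\le\frac4N\ln\left(m2^{n/2}\right)\le\frac{3n}N.$$

Hence $\mathbb E\|Zy\|_\infty=O(\sqrt{m/N})$. Summing the bounds and dividing by $n$ proves the lemma. □

*Proof of Theorem 1.3, part 2.* For a large constant $C$, take $n\ge Cm\ln m/\eta^2$ and $N=\lceil Cm/\eta^2\rceil$. The bound in Lemma 4.2 is then at most $\eta/(16n)$. Regret is nonnegative, and a NAM's expected regret bounds its gap to the best NAM. Markov's inequality completes the proof. □

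## 5 Conclusion

For $n\ge3$ and $\epsilon\le c/n$, we determined the sample complexity of learning a neutral affine maximizer up to constant factors. At constant confidence it is smaller than the cost of uniform convergence by a factor of $n$, up to logarithms. The example that establishes the tightness of the pseudo-dimension theorem of Balcan et al. [2019] is thus one in which learning takes far less data than that theorem prescribes.

Two gaps remain. For $c/n<\epsilon<2/n$, we have only the upper bound. For independent agents with $m<2n$, we have not determined the optimal rate.
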